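\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pd}{\mathcal{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\wh}{\mathsf{h}}
\newcommand{\wt}{\mathsf{t}}
\newcommand{\tp}[1]{\mathbf{#1}}
\newcommand{\m}[1]{\mathit{#1}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\fr}[1]{\lfloor #1\rfloor}
\newcommand{\IF}{\mathrel{\texttt{:-}}}
\newcommand{\ap}{\mathrel{\#}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Size-Optimal Elimination of Evaluable Functions\\ from Ground Answer Set Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial evaluable functions are usually removed from logic programs by flattening, which replaces each function by a predicate for its graph. Once grounded, the result can be exponentially larger than the ground functional program, and quadratically larger even if all symbols are unary. We translate any ground functional program over $n\geq 2$ Herbrand constants, of size $N$ including the constants, into a propositional normal program of size $O(N\log N)$, or $O(N\log n)$ if arities are bounded. The translation takes polynomial time and is one-to-one on equilibrium models. It remains so when any theory is added over a set of atoms fixed in advance and counted in $N$. Both bounds are unconditionally optimal in the worst case, for translations that preserve either the number of models or consistency under added normal rules. The bound $O(N\log N)$ and the one-to-one correspondence extend to safe ground programs with constructors of any arity. The main tool is a use of positive loops that copies or compares domain elements at a constant cost, however large the domain is.
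\end{abstract}

\noindent\textbf{Keywords:} Answer Set Programming, Equilibrium Logic, Partial Functions, Grounding, Succinctness.

\section{Introduction}

Answer Set Programming (ASP), which grew out of the stable model semantics~\cite{GL88}, owes much of its usefulness to a division of labour: a grounder instantiates the rules, and a propositional solver searches for their models. Every extension of the language therefore raises two questions. Can the extension be compiled away, and how large is the ground program when this is done?

In this paper we study the second question for \emph{partial evaluable functions}, whose values are assigned by rules and which can be freely nested. Cabalar~\cite{Cab11} gave them a semantics in Equilibrium Logic and answered the first question. His Theorems~1 and~2 yield a translation of functional logic programs, over a finite set of constants, into normal programs without functions, preserving equilibrium models and safety. The method is \emph{flattening}: an equality $f(\tp x)=y$ becomes an atom $\m{holds\_f}(\tp x,y)$. Functions are also replaced by their graphs in~\cite{LW08,BL19} and in the recent extension of Cabalar's theorem to aggregates~\cite{CFGHP26}.

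Flattening is linear before grounding, but not after it. A functional program can be grounded with its functional terms left in place, whereas the flattened program needs an atom for each possible value of a function at each possible tuple of arguments. The conclusions of~\cite{Cab11} accordingly anticipate that ground functional programs will be smaller than relational ones. We show that, if the relational program need not be a flattening, the largest possible saving is a logarithmic factor. More precisely, we prove the following.
\begin{itemize}
\item A ground functional program over $n\geq2$ constants, of size $N$ including the constants and with arities at most $a\geq1$, has a one-to-one translation into a propositional normal program of size $O(N\log\min\{N,n^a\})$. The translation stays correct in every context built from a declared set of atoms, whose size is counted in $N$ (Theorem~\ref{th:main}).
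\item A one-to-one translation of size $O(N\log N)$ also exists for safe ground programs with constructors of any arity, whose Herbrand universe may be infinite (Theorem~\ref{th:con}).
\item Already with unary symbols, $\Omega(N\log n)$ atoms are needed in the worst case to preserve the number of models. They are also needed to preserve consistency under added normal rules, even if these rules mention no function (Theorem~\ref{th:low}).
\end{itemize}

Section~\ref{sec:mot} presents the difficulties by means of an example, and Section~\ref{sec:logic} recalls the semantics. Section~\ref{sec:aux} introduces some auxiliary constructions, which Section~\ref{sec:tr} assembles into the translation. Section~\ref{sec:low} contains the lower bounds. We discuss related work in Section~\ref{sec:rel} and conclude in Section~\ref{sec:conc}. Proofs are collected in an appendix.

\section{A Motivating Example}\label{sec:mot}

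\begin{example}\label{ex:gift}
Each of $n\geq3$ guests gives one present and receives one. Nobody gives a present to herself, and no two guests just swap presents. Guest $1$ knows a secret, and whoever knows it passes it on with her present.
\end{example}

Together with the facts $\m{guest}(1),\dots,\m{guest}(n)$ and $\m{knows}(1)$, we may write:
\begin{align}
\m{to}(X)\in\{x\mid \m{guest}(x)\} &\IF \m{guest}(X) \notag\\
\m{from}(\m{to}(X)):=X &\IF \m{guest}(X) \notag\\
\bot &\IF \m{to}(\m{to}(X))=X \notag\\
\m{knows}(\m{to}(X)) &\IF \m{knows}(X) \label{f:knows}
\end{align}
Instantiating $X$ gives a program of size $O(n)$. After flattening, each of the $n(n-1)$ atoms $\m{holds\_to}(c,d)$ with $c\neq d$ is true in some stable model, so no grounder can discard it. On the other hand, there are between $(n-1)!$ and $n!$ solutions, which $\Theta(n\log n)$ atoms could tell apart. To reach that size we must overcome three problems.

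First, if we guess a value for each term such as $\m{to}(\m{to}(1))$, we have to check that equal arguments receive equal values. Comparing all pairs of terms is quadratic again. We will instead sort the terms by the values of their arguments and compare only neighbours.

Second, consistent values are not enough. Rule~\eqref{f:knows} must not let a circle of guests know the secret merely because each learns it from the previous one. Derivations, too, have to be carried through the sorting network.

Third, sorting takes $\Theta(n\log n)$ comparisons, and each costs $\Theta(\log n)$ rules if values are written in binary. We will not write values down at all. Instead, the program derives a chain of atoms that acts as a clock, with one period per domain element, and a value is a connection to its period. To check $x<y$, we forbid the period of $y$ to end until the period of $x$ has ended. A false claim creates an unfounded loop and stops the clock.

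\section{Equilibrium Logic with Evaluable Functions}\label{sec:logic}

We recall the semantics of~\cite{Cab11}, presenting states as tables. A finite \emph{signature} $\tuple{\C,\F,\Pd}$ consists of \emph{constructors}, including at least one constant, \emph{evaluable functions} and \emph{predicates}. \emph{Herbrand terms} are the ground terms built from $\C$ alone. Tuples are written in boldface. The symbol $0$, which is not a term, means both ``undefined'' and ``false''.

\begin{definition}[State]
A \emph{cell} has the form $g(\tp c)$, with $g\in\F\cup\Pd$ and $\tp c$ a tuple of Herbrand terms. A \emph{state} maps each function cell to a Herbrand term or $0$, and each predicate cell to $1$ or $0$. We write $H\preceq S$ if $H(z)\in\{0,S(z)\}$ for all cells $z$. An \emph{interpretation} is a pair of states $I=\tuple{H,S}$ with $H\preceq S$. They belong respectively to the worlds $\wh$ (here) and $\wt$ (there), ordered by $\wh\leq\wt$.
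\end{definition}

\emph{Atoms} have the form $p(\tp t)$, $t=t'$ or $t\ap t'$ (apartness). For use inside the translation only, we add \emph{frozen terms} $\fr s$, where $s$ is a ground term. An \emph{expression} is a ground term or atom. It is an \emph{access} if its outermost symbol is in $\F\cup\Pd$, and a \emph{construction} if that symbol is in $\C$. The \emph{arguments} of an expression are its immediate subterms, except that a frozen term counts as having none.

\begin{definition}[Value]
The value $I^w(e)$ of an expression at world $w$ is defined as follows. First, $I^w(\fr s)=I^{\wt}(s)$. If some argument of $e$ has value $0$ at $w$, so has $e$. Otherwise, let $\tp c$ be the values of the arguments at $w$. Then:
\begin{itemize}
\item an access $g(\tp t)$ has the value of the cell $g(\tp c)$ in the state of $w$;
\item a construction $g(\tp t)$ has the value $g(\tp c)$;
\item $t=t'$ has value $1$ if the two values coincide, $t\ap t'$ has value $1$ if they differ, and both have value $0$ otherwise.
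\end{itemize}
\end{definition}

As $I^{\wt}(e)$ depends only on $S$, we write it $S(e)$. An access $g(\tp t)$ whose arguments are nonzero in $S$ \emph{addresses} the cell $g(S(\tp t))$ in $S$.

\begin{proposition}\label{p:pers}
For $I=\tuple{H,S}$ and any expression $e$, we have $I^{\wh}(e)\in\{0,S(e)\}$. Moreover, $I^{\wh}(e)\neq0$ iff $S(e)\neq0$, all arguments of $e$ are nonzero at $\wh$ and, if $e$ is an access, the cell it addresses in $S$ is nonzero in $H$.
\end{proposition}

An atom holds at $w$ if its value there is $1$. The connectives $\bot,\wedge,\vee$ and the quantifiers, which range over Herbrand terms, are evaluated within each world. An implication holds at $w$ if, at every $w'\geq w$, its antecedent fails or its consequent holds. Whatever holds at $\wh$ holds at $\wt$, so $\neg\varphi$, defined as $\varphi\to\bot$, holds iff $\varphi$ fails at $\wt$. We write $I\models\Gamma$ if all formulas of $\Gamma$ hold at $\wh$. The atom $E\,t$ is $t=t$, and $E\,\tp t$ is the conjunction of these atoms over the tuple.

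\begin{definition}[Equilibrium model]
A state $S$ is an \emph{equilibrium model} of $\Gamma$ if $H=S$ is the one and only state $H\preceq S$ with $\tuple{H,S}\models\Gamma$.
\end{definition}

\begin{definition}[FLP-program]
An \emph{FLP-program} is a finite set of rules of the forms on the left, where $f\in\F$ and $B$ and $\varphi(x)$ are conjunctions of atoms and negated atoms. Each rule stands for the universal closure of the formulas on its right.\footnote{These are the readings of the rules used in the correctness proof of~\cite{Cab11}.}
\begin{align}
&\bot\IF B && \bot\leftarrow B \notag\\
&p(\tp t)\IF B && p(\tp t)\leftarrow B\wedge E\,\tp t \notag\\
&f(\tp t):=t'\IF B && f(\tp t)=t'\leftarrow B\wedge E\,\tp t\wedge E\,t' \notag\\
&f(\tp t)\in\{x\mid\varphi(x)\}\IF B && f(\tp t)=x\vee\neg(f(\tp t)=x)\leftarrow B\wedge E\,\tp t\wedge\varphi(x) \label{f:c1}\\
& && \bot\leftarrow B\wedge E\,\tp t\wedge\neg\exists x\,(\varphi(x)\wedge f(\tp t)=x) \label{f:c2}
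\end{align}
The \emph{choice variable} $x$ does not occur in $\tp t$ or $B$. The program is \emph{ground} if it has no variables other than choice variables.
\end{definition}

The \emph{size} $\|\cdot\|$ of a program or a set of atoms is its number of symbol occurrences. Note that a choice is counted as written, with its variable uninstantiated. Logarithms are in base $2$.

In the propositional case, states are sets of atoms and equilibrium models are called \emph{stable models}. A \emph{normal rule} has an atom or $\bot$ as head and a conjunction of literals as body. We use the following case of the Splitting Set Theorem~\cite{Fer05}.

\begin{proposition}[Splitting]\label{p:split}
Let $\Gamma_1$ be a propositional theory over a set of atoms $U$. Let $\Gamma_2$ consist of propositional formulas without atoms from $U$ and of normal rules whose heads are not in $U$. Then $X$ is a stable model of $\Gamma_1\cup\Gamma_2$ iff $X\cap U$ is a stable model of $\Gamma_1$, $\tuple{X,X}\models\Gamma_2$, and no $Y\subsetneq X$ with $Y\cap U=X\cap U$ satisfies $\tuple{Y,X}\models\Gamma_2$.
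\end{proposition}

\section{Useful Auxiliary Constructions}\label{sec:aux}

\subsection{Choices without variables}

Only one instance of~\eqref{f:c1} matters, the one for the value that is actually chosen. A frozen term names this value before it has been derived. Given a ground FLP-program $\Pi$, let $\Pi'$ be the set of formulas it stands for, with each pair \eqref{f:c1}--\eqref{f:c2} replaced by:
\begin{align}
E\,f(\tp t) &\leftarrow B\wedge E\,\tp t\wedge\varphi(\fr{f(\tp t)}) \label{f:d1}\\
\bot &\leftarrow B\wedge E\,\tp t\wedge\neg\varphi(\fr{f(\tp t)}) \label{f:d2}
\end{align}

\begin{proposition}\label{p:choice}
For every interpretation $I$: $I\models\Pi$ iff $I\models\Pi'$.
\end{proposition}

\subsection{Comparisons at constant cost}

Fix $n\geq2$ and call the elements of $D=\{0,\dots,n\}$ \emph{words}.

\begin{definition}[Circuit]
A \emph{circuit} is an acyclic network with two kinds of gates.
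\begin{itemize}
\item A \emph{bit gate} is an input, the negation of a bit gate, the conjunction of two bit gates, or a \emph{comparison} $[x<y]$ of two word gates.
\item A \emph{word gate} is a constant $d\in D$, of which there is exactly one for each $d$, or a \emph{selection} $\m{sel}(b,x,y)$. The latter takes the value of the word gate $x$ if the bit gate $b$ is true, and that of the word gate $y$ otherwise.
\end{itemize}
In comparisons and selections, $x$ and $y$ are the first and second \emph{operand}. An assignment to the inputs is \emph{accepted} if it makes a designated bit gate $\m{out}$ true.
\end{definition}

In the next definition, $\m{beg}_w$ and $\m{end}_w$ say that the period of $w$'s value has begun and has ended. The atom $\m{ok}_w$ says that all users of $w$ allow this period to end.

\begin{definition}[Translation of circuits]\label{d:PK}
For a circuit $K$, the normal program $P(K)$ uses bit gates as atoms and has the following rules.
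\begin{enumerate}
\item For an input or a comparison $b$: $b\leftarrow\neg\bar b$ and $\bar b\leftarrow\neg b$, with $\bar b$ new. For a negation $b$ of $b_1$: $b\leftarrow\neg b_1$. For a conjunction $b$ of $b_1,b_2$: $b\leftarrow b_1\wedge b_2$.
\item For a selection $w=\m{sel}(b,x,y)$:
\[
\begin{array}{llll}
\m{beg}_w\leftarrow\m{beg}_x\wedge b & \m{end}_w\leftarrow\m{end}_x\wedge b & \m{ok}_{w,1}\leftarrow\m{ok}_w & \m{ok}_{w,1}\leftarrow\neg b\\
\m{beg}_w\leftarrow\m{beg}_y\wedge\neg b & \m{end}_w\leftarrow\m{end}_y\wedge\neg b & \m{ok}_{w,2}\leftarrow\m{ok}_w & \m{ok}_{w,2}\leftarrow b
\end{array}
\]
\item For a comparison $b=[x<y]$:
\[
\m{ok}_{b,1}\leftarrow\m{beg}_y\qquad \m{ok}_{b,1}\leftarrow b\qquad
\m{ok}_{b,2}\leftarrow\m{end}_x\qquad \m{ok}_{b,2}\leftarrow\neg b
\]
\item For a word gate $w$: $\m{ok}_w\leftarrow\bigwedge\{\m{ok}_{g,i}\mid w\text{ is operand }i\text{ of gate }g\}$.
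\item The clock: the fact $\m{beg}_0$, the rules $\m{end}_d\leftarrow\m{beg}_d\wedge\m{ok}_d$ for $d\leq n$, and the rules $\m{beg}_{d+1}\leftarrow\m{end}_d$ for $d<n$.
\item The constraints $\bot\leftarrow\neg\m{end}_n$ and $\bot\leftarrow\neg\m{out}$.
\end{enumerate}
\end{definition}

\begin{proposition}[Correctness of $P(K)$]\label{p:circ}
The size of $P(K)$ is at most an absolute constant times the number of gates of $K$. Its stable models correspond one-to-one to the accepted assignments, and each contains exactly those bit gates that are true under its assignment.
\end{proposition}

\subsection{Sorting and guessing words}

A \emph{sorting network} is a fixed sequence of comparators that sorts every list of a given length. Each comparator looks at two positions, or \emph{wires}, and swaps their contents if they are strictly out of order. Its \emph{swap bit} records whether it does. By~\cite{AKS83}, a sorting network on $r$ wires with $O(r\log r)$ comparators can be built in polynomial time.

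Consider $r$ records $(\m{key};\m{value})$ of at most $\ell$ words each. A \emph{dependency test} checks that records with equal keys have equal values. A circuit performs it with $O(\ell r\log 2r)$ gates, by sorting the records lexicographically by key and comparing neighbours.

Circuits have only bits as inputs. The next lemma lets them guess words too, with exactly one accepted assignment per guess.

\begin{lemma}[Free words]\label{l:free}
For every $m$, one can build in polynomial time a circuit with $O((m+n)\log n)$ gates, including word gates $x_1,\dots,x_m$, such that the values of these gates define a bijection from the accepted assignments onto $D^m$.
\end{lemma}

\section{Translation into Normal Programs}\label{sec:tr}

\subsection{Programs over a finite set of constants}\label{sec:fin}

As in~\cite{Cab11}, assume for now that $\C$ contains only constants, which we identify with $1,\dots,n$, where $n\geq2$. Let $\Pi$ be a ground FLP-program. Let $V$ be a finite, possibly empty, set of ground atoms that are to remain available to other formulas.

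Let $\Ex$ be the set of all expressions occurring, at any depth, in $\Pi'$ or $V$. We arrange its accesses in \emph{blocks}. Suppose that a symbol $g$ of arity $k$ has $m\geq1$ accesses in $\Ex$. If $m\leq n^k$, they form one block. Otherwise we divide them into $\lceil m/n^k\rceil$ groups of at most $n^k$, and make each group a block by adding all $n^k$ cells $g(\tp c)$, which are themselves accesses. These cells and their arguments are also added to $\Ex$. A state is \emph{lean} if each of its nonzero cells is addressed, in that state, by an access in $\Ex$.

The first part of the translation guesses the world $\wt$.

\begin{definition}[The circuit $K$]
Using Lemma~\ref{l:free}, take a free word $x_e$ for each access $e\in\Ex$. Put $x_c=c$ for constants and $x_{\fr s}=x_s$ for frozen terms. The circuit $K$ accepts if the circuit of Lemma~\ref{l:free} does and:
\begin{itemize}
\item[(K1)] $x_e=0$ for each access $e$ having an argument $t$ with $x_t=0$, and $x_e\leq1$ for each predicate atom $e$;
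\item[(K2)] in each block, the records $(x_{t_1},\dots,x_{t_k};x_e)$ of its members $e=g(t_1,\dots,t_k)$ pass a dependency test.
\end{itemize}
It also computes a bit $\m{there}_e$ for each $e\in\Ex$. For a term or predicate atom, this bit says that $x_e\neq0$. For $t=t'$ (resp.\ $t\ap t'$), it says that $x_t$ and $x_{t'}$ are nonzero and equal (resp.\ nonzero and different).
\end{definition}

\begin{lemma}\label{l:lean}
The equations $x_e=S(e)$, for all terms and predicate atoms $e\in\Ex$, define a bijection between the assignments accepted by $K$ and the lean states $S$.
\end{lemma}

The second part describes the world $\wh$. By Proposition~\ref{p:pers}, this takes just one atom $\m{cell}_e$ per access, saying that the cell addressed by $e$ is nonzero here. Accesses to the same cell must agree on this atom, and the sorting networks of (K2) already bring them together.

\begin{definition}[Link graph]
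The comparators in (K2) cut the wires into segments, which are the vertices of the \emph{link graph}. The first segment of the wire on which $e$ enters is the vertex $\m{cell}_e$, shared by all blocks containing $e$. Each edge is \emph{guarded} by a bit gate of $K$:
\begin{itemize}
\item A comparator joins its two incoming segments to its two outgoing ones by four edges. The crossing edges are guarded by its swap bit, and the straight ones by a gate negating that bit.
\item The last segments of neighbouring wires are joined by an edge, guarded by the bit saying that their keys are equal.
\end{itemize}
\end{definition}

We regard the vertices as new atoms, and take a further new atom $e^\circ$ for each $e\in\Ex$. Let $\m{Req}(e)$ consist of the atoms $t^\circ$ for the arguments $t$ of $e$, together with $\m{cell}_e$ if $e$ is an access. The program $R$ has the rules
\begin{align}
&u\leftarrow v\wedge b && v\leftarrow u\wedge b \label{f:r1}\\
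&e^\circ\leftarrow\m{there}_e\wedge\textstyle\bigwedge\m{Req}(e) && u\leftarrow e^\circ\quad(u\in\m{Req}(e)) \label{f:r2}\\
&\bot\leftarrow\m{there}_e\wedge\neg e^\circ && \bot\leftarrow e^\circ\wedge\neg\m{there}_e \label{f:r3}\\
&\bot\leftarrow\m{cell}_e\wedge\neg\m{there}_e \label{f:r4}
\end{align}
where \eqref{f:r1} ranges over the edges $\{u,v\}$ with guard $b$, \eqref{f:r2} and \eqref{f:r3} over all $e\in\Ex$, and \eqref{f:r4} over the accesses in $\Ex$. If $\Gamma$ is a quantifier-free formula or theory with atoms in $\Ex$, then $\Gamma^\circ$ is the result of replacing each atom $A$ by $A^\circ$.

\begin{definition}[Translation of a program]
The program $\Lambda(\Pi,V)$ is $P(K)\cup R\cup(\Pi')^\circ$, with one change that makes it normal. In each constraint coming from~\eqref{f:d2}, the negated conjunction $\neg\psi$ is replaced by $\neg z$ for a new atom $z$, and the rule $z\leftarrow\psi$ is added.
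\end{definition}

\begin{theorem}[Correctness and size of $\Lambda$]\label{th:main}
Let $\C$ consist of $n\geq2$ constants, and let all arities be at most $a\geq1$. Let $\Pi$ be a ground FLP-program, $V$ a finite set of ground atoms, and $N=n+\|\Pi\|+\|V\|$.
\begin{enumerate}
\item $\Lambda(\Pi,V)$ is a propositional normal program of size $O(N\log\min\{N,n^a\})$, with an absolute hidden constant, and is computable in polynomial time.
\item For every quantifier-free theory $\Delta$ with atoms in $V$, there is a bijection $S\mapsto X_S$ from the equilibrium models of $\Pi\cup\Delta$ onto the stable models of $\Lambda(\Pi,V)\cup\Delta^\circ$. For $A\in V$ we have $A^\circ\in X_S$ iff $S(A)=1$. The nonzero cells of $S$ and their values can be computed from $X_S$ in polynomial time.
\end{enumerate}
\end{theorem}

The second property is a form of \emph{strong faithfulness}~\cite{PSSTW02}. With $V=\emptyset$ we get a plain one-to-one translation. With $V$ containing all atoms $p(\tp c)$ and $f(\tp c)=d$ we get the same visible atoms as flattening, and pay for them in $N$. With $\Pi=\emptyset$, the theorem removes functions from any finite quantifier-free ground theory $\Delta$ without changing its connectives. The program $\Lambda(\Pi,V)$ is always safe, since it has no variables.

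\begin{corollary}\label{c:vars}
Over a signature as in Theorem~\ref{th:main}, let $\Pi$ be a nonempty FLP-program with at most $v\geq1$ non-choice variables per rule, and let $\Pi_0$ be a ground FLP-program. The equilibrium models of $\Pi\cup\Pi_0$ correspond one-to-one to the stable models of a propositional normal program of size $O((\|\Pi\|\,n^v+\|\Pi_0\|)\,a\log n)$.
\end{corollary}

Thus neither nested terms nor choice variables affect the exponent of $n$. For Example~\ref{ex:gift} we obtain the desired size $O(n\log n)$.

\subsection{Constructors and safety}

We now admit constructors of any arity. An unrestricted choice may then have infinitely many outcomes, so a safety condition is needed. When $\C$ has only constants, the following is the condition on choice variables in~\cite{Cab11}.

\begin{definition}[Safe ground program]
A ground FLP-program is \emph{safe} if, in each choice condition $\varphi(x)$, some positive literal contains $x$ inside an argument of a symbol in $\F\cup\Pd$, or has the form $f(\tp t)=x$ or $x=f(\tp t)$ with $f\in\F$.
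\end{definition}

Values can now be exponentially long, as the rules $f_0:=c$ and $f_{i+1}:=\m{pair}(f_i,f_i)$ show. However, safety ensures that every value in an equilibrium model is the value of a construction occurring in $\Pi'$. We can therefore use the position of the first such construction as its word.

\begin{theorem}\label{th:con}
From a safe ground FLP-program $\Pi$ of size $N\geq2$, with constructors of any arity, one can compute in polynomial time a propositional normal program of size $O(N\log N)$ whose stable models correspond one-to-one to the equilibrium models of $\Pi$. Each equilibrium model can be recovered from its stable model in polynomial time, with Herbrand terms given as directed acyclic graphs.
\end{theorem}

\section{Lower Bounds}\label{sec:low}

\subsection{Optimality of the translation}

For $k\geq1$ and $\C=\{1,\dots,n\}$, let $\Pi_{k,n}$ consist of the following rules, for all $1\leq l\leq k$ and $c\in\C$:
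\[
\m{dom}(c)\qquad\quad f_l(c)\in\{x\mid\m{dom}(x)\}\qquad\quad p_l(f_l(c))\IF q_l(c)
\]
Let $V$ consist of the atoms $p_l(c)$ and $q_l(c)$. The program is safe, its functions and predicates are unary, and $N=\Theta(kn)$.

\begin{theorem}\label{th:low}
Let $n\geq2$ and let $\Lambda$ be any finite propositional theory.
\begin{enumerate}
\item If $\Lambda$ has at least as many stable models as $\Pi_{k,n}$ has equilibrium models, then it has at least $kn\log n$ atoms.
\item Suppose that, for every normal program $\Delta$ over $V$, $\Lambda\cup\Delta^\circ$ has a stable model iff $\Pi_{k,n}\cup\Delta$ has an equilibrium model. Then $\Lambda$ has at least $k\log(n!)\geq\frac12kn\log n$ atoms.
\end{enumerate}
\end{theorem}

The worst-case size is therefore $\Theta(N\log n)$ for bounded arities. Taking $k=1$, it is $\Theta(N\log N)$ in terms of $N$ alone, also in Theorem~\ref{th:con}. The second item shows that the logarithm is not just the price of counting models: it remains when functions are hidden and only consistency is observed.

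The order $n^v\log n$ in Corollary~\ref{c:vars} is optimal too. For $k=n^{v-1}$, write the index $l$ as $v-1$ extra arguments. Then $\Pi_{k,n}$ becomes the grounding of a fixed program with at most $v$ non-choice variables per rule.

\subsection{Some remarks on flattening}

Consider the facts $\m{dom}(c)$ for $c\in\C$, together with the choices
\[
f_i\in\{x\mid\m{dom}(x)\}\quad(1\leq i\leq a)\qquad\qquad g(f_1,\dots,f_a)\in\{x\mid\m{dom}(x)\}.
\]
Here $N=\Theta(n+a)$, and each of the $n^{a+1}$ equalities $g(\tp c)=d$ holds in some equilibrium model. Any ground program that represents these equalities by separate atoms has size $\Omega(N^{a+1})$ for fixed $a$, and $2^{\Omega(N\log N)}$ for $a=n$. Theorem~\ref{th:main} gives $O(N\log N)$ in both cases.

\section{Related Work}\label{sec:rel}

The closest results are Theorems~1 and~2 of~\cite{Cab11} and Theorem~4 of~\cite{CFGHP26}. Both translations are flattenings, so the preceding remarks apply to them. The remarks still apply after rule decomposition~\cite{BMW16} or body-decoupled grounding~\cite{BHW22}, which reduce the number of rule instances but keep the atoms of the program. In return, flattening works rule by rule and does not depend on the domain, while $P(K)\cup R$ is built for a whole set of ground expressions. The language of~\cite{CFGHP26} also has aggregates and arithmetic, which we do not treat. Lin and Wang~\cite{LW08} and Balduccini~\cite{Bal13} keep groundings small in another way, by using a solver that handles function values itself.

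Replacing functional terms by guessed values with pairwise consistency conditions goes back to Ackermann~\cite{Ack54}. Checking consistency by sorting is the standard technique in quasilinear simulations of random access machines~\cite{GS89,JJMRV12}. With binary words it gives size $O(N\log^2N)$ for the classical part of our problem. Sorting networks have been used in ASP to normalise cardinality rules~\cite{BJ13}.

The clock of Definition~\ref{d:PK} draws on two known ideas: normal rules can test acyclicity~\cite{BGJKS16}, and a number can be represented by the arrival time of a signal, as in race logic~\cite{MSS14}. What we add is the two-way connection to a common clock, which verifies guessed comparisons at constant cost and leaves exactly one stable model per accepted assignment. The second item of Theorem~\ref{th:low} is a fooling set argument in the style of communication complexity~\cite{KN97}.

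\section{Conclusions}\label{sec:conc}

We have determined the worst-case cost of removing evaluable functions from ground FLP-programs while keeping their models in one-to-one correspondence. It is a logarithmic factor, both over a finite set of constants and, for safe programs, over arbitrary constructors. The polynomial and exponential growth seen with flattening can thus be avoided without leaving normal programs.

These results concern size, and we make no claim about solving time. The networks of~\cite{AKS83} have very large constants. Batcher's networks~\cite{Bat68} can replace them, at the price of squaring the logarithm. We leave open the exact bound in terms of both $N$ and $n$ when $n$ is small and arities are unbounded. We also leave open whether the logarithm is needed when only the consistency of $\Pi$ itself must be preserved.

\section*{Appendix. Proofs}

\begin{proof}[Proof of Proposition~\ref{p:pers}]
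We use induction on $e$. A frozen term has the same value in both worlds. If some argument of $e$ is $0$ at $\wh$, then $I^{\wh}(e)=0$ and both claims hold. Otherwise, by induction, the arguments have the same nonzero values in both worlds. If $e$ is not an access, this gives $I^{\wh}(e)=S(e)$. If it is an access, it reads the same cell $z$ in both worlds, so $I^{\wh}(e)=H(z)$ and $S(e)=S(z)$. The claims then follow from $H\preceq S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:choice}]
Consider one choice rule. Write $s$ for $f(\tp t)$ and $G$ for $B\wedge E\,\tp t$, and let $c=S(s)$. If $G$ fails at $\wt$, it fails in both worlds and \eqref{f:c1}--\eqref{f:d2} all hold. So suppose that $G$ holds at $\wt$.

Formula~\eqref{f:c1} always holds at $\wt$, and \eqref{f:c2} holds iff $c\neq0$ and $\varphi(c)$ holds at $\wt$. This is also exactly the condition for \eqref{f:d1} and \eqref{f:d2} to hold at $\wt$. If it fails, neither pair is satisfied. If it holds, both constraints are satisfied, and $\fr s$ has value $c$ in both worlds. The instances of~\eqref{f:c1} with $x\neq c$ hold because $\neg(s=x)$ does. The instance $x=c$ says that $s$ is defined at $\wh$ if $G\wedge\varphi(c)$ holds at $\wh$, which is what \eqref{f:d1} says.
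\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:circ}]
Each gate has at most two operands, so the bodies in item~4 have linear total length. The other items contribute a bounded number of symbols per gate.

Call a \emph{guess} an assignment of truth values to the inputs and the comparisons. As $K$ is acyclic, the rules of item~1 have exactly one stable model per guess, in which negations and conjunctions are evaluated accordingly. Fix a guess. After evaluating the bit gates, items 2--5 form a program without negation, with least model $M$. By Proposition~\ref{p:split}, the guess extends to a stable model of $P(K)$ iff $\m{out}$ is true and $\m{end}_n\in M$, and the extension is then unique.

Make each selection a child of the operand that it selects under the guess. The word gates then form a forest whose roots are the constants. Let $\m{val}(w)$ be the root of $w$'s tree. The \emph{upper operand} of a comparison $[x<y]$ is $y$ if the comparison is guessed true, and $x$ otherwise. For $j\in D$, call the comparison \emph{ready at $j$} if it is guessed true and $\m{val}(x)<j$, or it is guessed false and $\m{val}(y)\leq j$. Thus its guess agrees with the truth of $\m{val}(x)<\m{val}(y)$ iff it is ready at the value of its upper operand.

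Let $M_j$ be the least model of items 2--4 together with the facts $\m{beg}_0,\dots,\m{beg}_j$ and $\m{end}_0,\dots,\m{end}_{j-1}$. Induction from the roots gives
\[
\m{beg}_w\in M_j\iff\m{val}(w)\leq j,\qquad\quad \m{end}_w\in M_j\iff\m{val}(w)<j.
\]
In item~4, the conjuncts for unselected operands of selections and for non-upper operands of comparisons hold unconditionally. The conjunct for the upper operand of a comparison is in $M_j$ iff the comparison is ready at $j$. Induction from the leaves now shows that $\m{ok}_w\in M_j$ iff every comparison whose upper operand lies in the subtree of $w$ is ready at $j$. Hence all comparisons agree with $\m{val}$ iff $\m{ok}_d\in M_d$ for all $d\in D$.

If $\m{ok}_d\in M_d$ for all $d$, then induction on $d$ gives $M_d\subseteq M$ and $\m{end}_d\in M$, so $\m{end}_n\in M$. If $\m{ok}_d\notin M_d$ for some $d$, then $M_d$ is closed under item~5 as well. In that case $M\subseteq M_d$ and $\m{end}_n\notin M$.

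So $\m{end}_n\in M$ iff all comparisons agree with $\m{val}$. By induction along $K$, each assignment to the inputs extends to exactly one such guess, the one given by evaluating $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:free}]
It suffices to treat $m\leq n$ with $O(n\log n)$ gates, since for larger $m$ we can conjoin $\lceil m/n\rceil$ such circuits with disjoint inputs.

Fix a sorting network on $n+1+m$ wires. A \emph{setting} gives a bit to each comparator. It permutes a list by performing the swaps marked true, and performing them in reverse order gives the inverse permutation. For $\tp x\in D^m$, consider the list
\[
\ell(\tp x)=(0,0),(1,0),\dots,(n,0),(x_1,1),\dots,(x_m,1),
\]
whose first $n+1$ pairs we call \emph{markers}. Let $\alpha(\tp x)$ be the setting formed by the swap bits when $\ell(\tp x)$ is sorted lexicographically.

The input of the circuit is a setting $s$. The circuit permutes $\ell(0,\dots,0)$ by $s$. From left to right, it then gives each position the first component of the latest marker seen, or $0$ if there is none. It applies the inverse permutation to these words, and the last $m$ results form the tuple $\beta(s)$ of designated words. Finally, it sorts $\ell(\beta(s))$ and accepts iff $\alpha(\beta(s))=s$. This takes a bounded number of gates per comparator and per wire.

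If $s=\alpha(\tp x)$, the markers go to their positions in the sorted version of $\ell(\tp x)$. In that list, the latest marker before $(x_i,1)$ is $(x_i,0)$. So $\beta(\alpha(\tp x))=\tp x$ for all $\tp x$. It follows that the accepted settings are exactly those of the form $\alpha(\tp x)$, and that $\beta$ maps them bijectively onto $D^m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lean}]
For any state $S$, the values $S(e)$ satisfy (K1) and (K2). By Lemma~\ref{l:free}, they come from exactly one accepted assignment. A lean state is determined by these values, since they tell which cells are addressed and what those cells contain.

Conversely, take an accepted assignment. For each access $e=g(t_1,\dots,t_k)$ with nonzero argument words, give the cell $g(x_{t_1},\dots,x_{t_k})$ the value $x_e$. Give all other cells the value $0$. Two accesses that name the same cell either share a block, or each shares a block with that cell itself. So (K2) makes this definition consistent, and by (K1) it defines a state $S$. Induction on $e$, using (K1), gives $S(e)=x_e$. In particular, $S$ is lean.
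\end{proof}

For Theorem~\ref{th:main} we need a correspondence between interpretations. Let $U$ be the set of atoms of $P(K)$. Fix a lean state $S$, and let $Z_S$ be the stable model of $P(K)$ given by Lemma~\ref{l:lean} and Proposition~\ref{p:circ}. Then $\m{there}_e\in Z_S$ iff $S(e)\neq0$. Call two vertices \emph{connected} if they are joined by a path whose guards all belong to $Z_S$. For $H\preceq S$, let $Y_H$ consist of:
\begin{itemize}
\item the atoms in $Z_S$;
\item the atoms $e^\circ$ such that $e$ is nonzero at $\wh$ in $\tuple{H,S}$;
\item the vertices connected to some $\m{cell}_e$ such that $e$ addresses in $S$ a cell that is nonzero in $H$.
\end{itemize}

\begin{lemma}\label{l:R}
The models $\tuple{Y,X}$ of $R$ with $Y\cap U=X\cap U=Z_S$ are exactly the pairs $\tuple{Y_H,Y_S}$ with $H\preceq S$. Moreover, $Y_H=Y_S$ only if $H=S$. For any quantifier-free theory $\Gamma$ with atoms in $\Ex$, $\tuple{H,S}\models\Gamma$ iff $\tuple{Y_H,Y_S}\models\Gamma^\circ$.
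\end{lemma}

\begin{proof}
The comparator edges with true guards trace the routes of the records, so every vertex is connected to some $\m{cell}_e$. Label each vertex with the symbol of its block and the key of the record passing through it. Edges with true guards join equal labels. So if $\m{cell}_e$ and $\m{cell}_{e'}$ are connected, then $e$ and $e'$ have the same symbol and the same argument values in $S$. Conversely, records of one block with equal keys end on consecutive wires, so their vertices are connected. Two accesses addressing the same cell share a block, or each shares a block with that cell, so their vertices are connected too.

It follows that $\m{cell}_e\in Y_H$ iff $e$ addresses in $S$ a cell that is nonzero in $H$. Proposition~\ref{p:pers} then says that $Y=Y_H$ satisfies
\begin{equation}\label{f:key}
e^\circ\in Y\iff\m{there}_e\in Z_S\text{ and }\m{Req}(e)\subseteq Y\qquad\text{for all }e\in\Ex.
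\end{equation}
Hence $Y_H$ and $Y_S$ are closed under \eqref{f:r1} and \eqref{f:r2}. Also $Y_H\subseteq Y_S$, and $Y_S$ satisfies \eqref{f:r3} and \eqref{f:r4}. Thus $\tuple{Y_H,Y_S}\models R$.

Now let $\tuple{Y,X}\models R$ with $Y\cap U=X\cap U=Z_S$. By~\eqref{f:r1}, each of $X$ and $Y$ contains all or none of the vertices of any connected component. By \eqref{f:r2}--\eqref{f:r4}, $X$ contains $e^\circ$ iff $S(e)\neq0$, and the same holds for $\m{cell}_e$. So $X=Y_S$. Define $H(z)=S(z)$ if $\m{cell}_e\in Y$ for some $e$ addressing $z$ in $S$, and $H(z)=0$ otherwise. If $\m{cell}_e\in Y$, then $\m{cell}_e\in X$, so $e$ addresses a nonzero cell of $S$, which $H$ keeps. If $e$ addresses a nonzero cell of $H$, then $\m{cell}_e$ is connected to a vertex in $Y$ and so belongs to $Y$. Therefore $Y$ and $Y_H$ contain the same vertices. By~\eqref{f:r2} and $Y\subseteq Y_S$, the set $Y$ satisfies~\eqref{f:key}. Induction on $e$ gives $Y=Y_H$.

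If $H\neq S$, some nonzero cell of $S$ is zero in $H$. As $S$ is lean, some $e\in\Ex$ addresses it, and $\m{cell}_e\in Y_S\setminus Y_H$. The last claim holds because $A$ and $A^\circ$ have the same truth value in each world, for every atom $A\in\Ex$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Size.} Put $L=\log\min\{N,n^a\}$, so that $L\geq\log n\geq1$. Give an expression with $k$ arguments the weight $k+1$. Before cells are added, each member of $\Ex$ is one of the equalities introduced for a rule head, or comes from a term or atom of $\Pi$ or $V$, possibly with a frozen term in place of the choice variable. So the total weight is $O(N)$. The cells of a symbol are added only when they are fewer than its accesses, so the total weight remains $O(N)$.

The free words take $O(N\log n)$ gates, while (K1) and the bits $\m{there}_e$ take $O(N)$. For a symbol of arity $k$ that originally had $m$ accesses, each block has at most $2\min\{m,n^k\}$ members, and the block sizes add up to at most $4m$. Its tests in (K2) therefore take $O((k+1)mL)$ gates. Summing over the symbols, $K$ has $O(NL)$ gates, and $\|P(K)\|=O(NL)$ by Proposition~\ref{p:circ}. The link graph has $O(NL)$ edges, so $\|R\|=O(NL)$. The remaining rules have size $O(N)$. Every step takes polynomial time.

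\emph{Correctness.} Let $\Gamma=\Pi'\cup\Delta$. By Proposition~\ref{p:choice}, it has the same equilibrium models as $\Pi\cup\Delta$. Each such model $S$ is lean. Indeed, let $H$ keep only the cells that are addressed in $S$ by accesses in $\Ex$. By Proposition~\ref{p:pers} and induction, all members of $\Ex$ have the same value in both worlds of $\tuple{H,S}$. So $\tuple{H,S}\models\Gamma$, and $H=S$.

Apply Proposition~\ref{p:split} with $\Gamma_1=P(K)$ and $\Gamma_2=R\cup\Gamma^\circ$. The stable models of $P(K)$ are the sets $Z_S$ for lean $S$. By Lemma~\ref{l:R}, the only possible extension of $Z_S$ to a stable model of $\Gamma_1\cup\Gamma_2$ is $Y_S$. By the same lemma, $Y_S$ is stable iff $\tuple{S,S}\models\Gamma$ and no other $H\preceq S$ has $\tuple{H,S}\models\Gamma$. Thus $S\mapsto Y_S$ is a bijection from the equilibrium models of $\Gamma$ onto the stable models of $P(K)\cup R\cup\Gamma^\circ$.

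It remains to account for the atoms $z$. Let $\Theta$ be this last theory without the constraints coming from~\eqref{f:d2}. Those constraints depend only on $\wt$, so they just discard the stable models of $\Theta$ that violate them. By Proposition~\ref{p:split} with $\Gamma_1=\Theta$, the rules replacing them discard the same models, and extend each remaining one by the atoms $z$ whose conjunction $\psi$ it satisfies. Let $X_S$ be this extension of $Y_S$. By construction, $A^\circ\in X_S$ iff $S(A)=1$. To recover $S$, read the inputs of $K$ from $X_S$, evaluate $K$, and proceed as in Lemma~\ref{l:lean}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:vars}]
Instantiating the non-choice variables of $\Pi$ preserves its models and gives size at most $\|\Pi\|n^v$. Apply Theorem~\ref{th:main} with $V=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:con}]
Let $\Ex$ be the set of expressions occurring in $\Pi'$, with one block of accesses per symbol. Let $e_1,\dots,e_m$ be the constructions in $\Ex$, constants included, and take $n=\max\{m,2\}$ for the words. Call a state $S$ \emph{named} if each term of $\Ex$ that is defined in $S$ has the same value as some $e_i$.

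\emph{Step 1: every equilibrium model $S$ is named.} Let $W$ be the least set of Herbrand terms that contains $S(e_i)$ whenever it contains the values in $S$ of all arguments of $e_i$. This set is closed under subterms. Let $H$ keep the cells of $S$ whose arguments lie in $W$ and, in the case of function cells, whose value does too. By induction, a term of $\Ex$ without frozen subterms that is defined at $\wh$ in $\tuple{H,S}$ has its value in $W$. For accesses this follows from the definition of $H$, and for constructions from that of $W$.

We claim that $\tuple{H,S}\models\Pi'$. All formulas hold at $\wt$, which settles the constraints. Take another formula whose body holds at $\wh$, and let $g(\tp t)$ be the access in the head of the original rule. The body contains $E\,\tp t$, so the values of $\tp t$ are in $W$. The head holds at $\wt$, so it suffices to show that $H$ keeps the cell addressed by $g(\tp t)$. For a predicate this is immediate. For an assignment, the cell contains the value of $t'$, which is in $W$ because $E\,t'$ is in the body. For~\eqref{f:d1}, let $c$ be the value of the cell, and consider the literal provided by safety, which holds at $\wh$. If it equates the frozen term with an access, then $c$ is the value of a cell of $H$. Otherwise the frozen term occurs inside an access. The innermost such access is nonzero at $\wh$, so $c$ is a subterm of an argument of a nonzero cell of $H$. In both cases $c\in W$, which proves the claim.

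Hence $H=S$. The induction above now covers all terms, since $\fr s$ has the value of $s$. So $S$ is named.

\emph{Step 2: a circuit for the named lean states.} For such a state and a term $t\in\Ex$, let $x_t$ be the least $i$ with $S(e_i)=S(t)$, and let $y_t$ be the height of $S(t)$, constants having height $1$. If $t$ is undefined, put $x_t=y_t=0$ instead. The values of the terms form a set of at most $m$ Herbrand terms closed under subterms, so $y_t\leq m$. For a predicate atom, put $x_e=S(e)$. These words satisfy $x_{\fr s}=x_s$, (K1), (K2) and:
\begin{itemize}
\item[(K3)] for a construction $e$, $x_e=0$ iff $x_t=0$ for some argument $t$;
\item[(K4)] two constructions with nonzero $x$-words have the same $x$-word iff they have the same symbol and the same tuple of argument $x$-words;
\item[(K5)] $x_{e_i}\leq i$ for all $i$, and if $x_t=j\neq0$ for a term $t$, then $j\leq m$ and $x_{e_j}=j$;
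\item[(K6)] for terms, $x_t=0$ implies $y_t=0$, and $x_t=x_{t'}$ implies $y_t=y_{t'}$; for a construction $e$ with $x_e\neq0$, $y_e=\mu_e+1$, where $\mu_e$ is the largest $y$-word of an argument, or $0$ if there is none.
\end{itemize}
Let $K$ guess the words by Lemma~\ref{l:free} and check all these conditions. Besides $O(N)$ direct comparisons and selections, this takes the following dependency tests. For (K4), use the records $(\text{argument words};x_e)$ and, separately, $(x_e;\text{argument words})$ for each constructor. Also use $(x_e;i_e)$ over all constructions, where $i_e$ is the least index of a construction with the symbol of $e$. For (K5), use the records $(i;x_{e_i})$ together with the records $(x_t;x_t)$. For (K6), use $(x_t;y_t)$ in one test, and $(y_e;\mu_e)$ together with $(d+1;d)$ for $0\leq d<n$ in another, and check that $x_e\neq0$ implies $y_e\neq0$. In the tests for (K4) and in this last test, the record of a construction with $x_e=0$ is replaced by zeros. The records have $O(N)$ words in total, so $K$ has $O(N\log N)$ gates.

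Conversely, take words that pass the checks, and let $J=\{j\mid x_{e_j}=j\}$. By (K5), $J$ contains every nonzero $x$-word of a term. Put $\delta(0)=0$ and, for $j\in J$ with $e_j=c(t_1,\dots,t_k)$, put
\[
\delta(j)=c(\delta(x_{t_1}),\dots,\delta(x_{t_k})).
\]
Each $j'=x_{t_i}$ is in $J$ by (K3), and $y_{e_{j'}}=y_{t_i}<y_{e_j}$ by (K6). So the recursion terminates, and $\delta(j)$ has height $y_{e_j}$. By (K4) and induction on height, $\delta$ is injective.

Define $S$ as in Lemma~\ref{l:lean}, applying $\delta$ to arguments and function values. This is consistent by (K2) and the injectivity of $\delta$. Induction gives $S(t)=\delta(x_t)$ for all terms. The new case is a construction $e$: if $x_e=0$ we use (K3), and if $x_e=j\neq0$, then (K4) gives $e$ the same symbol and argument words as $e_j$. It follows that $S(e)=x_e$ for predicate atoms, and that $S$ is lean and named. If $x_t=j\neq0$, then $S(e_j)=S(t)$, and $S(e_i)=S(t)$ implies $j=x_{e_i}\leq i$. Also $y_t=y_{e_j}$ is the height of $S(t)$. So the given words are those of $S$.

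Finally, if the words were obtained from a named lean state $S'$, induction on height gives $\delta(j)=S'(e_j)$ for $j\in J$, and hence $S=S'$. The accepted assignments therefore correspond one-to-one to the named lean states.

\emph{Step 3: the translation.} Define the bits $\m{there}_e$, the link graph, $R$ and $\Lambda(\Pi,\emptyset)$ as in Section~\ref{sec:fin}, using the new circuit. The size is $O(N\log N)$. The proof of Lemma~\ref{l:R} uses only two facts about the words: $\m{there}_e$ is true iff $S(e)\neq0$, and two terms have equal $x$-words iff they have equal values. Both still hold. Equilibrium models are lean as before, and named by Step~1. So the correctness proof of Theorem~\ref{th:main} applies, with named lean states in place of lean states. The recursion for $\delta$ recovers the values as a directed acyclic graph in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
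Recall that a stable model contains only atoms occurring in the theory. Each of the $n^{kn}$ choices of total functions $f_l$ gives an equilibrium model of $\Pi_{k,n}$, with all atoms of $V$ false. This proves the first item.

For the second item, identify each $A\in V$ with $A^\circ$. Put $m=kn$ and list the atoms $q_l(c)$ as $Q_1,\dots,Q_m$. An \emph{arrangement} is a bijection $\pi$ from $\{1,\dots,m\}$ onto the atoms $p_l(c)$ such that $\pi(j)$ has the same index $l$ as $Q_j$. There are $(n!)^k$ arrangements. Let $T$ consist of the constraints $\bot\leftarrow\neg A$ for $A\in V$, and put
\[
\Delta_\pi=T\cup\{\,Q_j\leftarrow\pi(1)\wedge\dots\wedge\pi(j-1)\mid1\leq j\leq m\,\}.
\]
Let $S$ make $V$ and the atoms $\m{dom}(c)$ true, with the functions chosen so that the rule of $\Pi_{k,n}$ with body $Q_j$ derives $\pi(j)$. Then $\tuple{S,S}\models\Pi_{k,n}\cup\Delta_\pi$. In any model $\tuple{H,S}$ of this program, $H$ keeps the facts and the function values, and then successively $Q_1,\pi(1),Q_2,\pi(2),\dots,Q_m,\pi(m)$. So $S$ is an equilibrium model. By hypothesis, $\Lambda\cup\Delta_\pi$ has a stable model $X_\pi$, which contains $V$.

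We show that the sets $X_\pi$ are distinct. Suppose that $X_\pi=X_\rho=X$ with $\pi\neq\rho$, and let $i$ be the first position where $\pi$ and $\rho$ differ. The $i+1$ atoms $\pi(1),\dots,\pi(i),\rho(i)$ are distinct, so $i<m$. Put
\[
\Delta=T\cup\{Q_1,\dots,Q_i\}\cup\{\,Q_j\leftarrow\pi(1)\wedge\dots\wedge\pi(i)\wedge\rho(i)\mid j>i\,\}.
\]
The program $\Pi_{k,n}\cup\Delta$ has no equilibrium model. Indeed, if $\tuple{S,S}$ satisfies it, then $S$ makes all of $V$ true. Let $H$ agree with $S$ outside $V$, and keep from $V$ only $Q_1,\dots,Q_i$ and the at most $i$ atoms $p_l(c)$ that $\Pi_{k,n}$ derives from them. Then $\tuple{H,S}$ is a model with $H\neq S$.

Hence $\Lambda\cup\Delta$ has no stable model. Since $\tuple{X,X}\models\Lambda\cup\Delta$, there is $Y\subsetneq X$ with $\tuple{Y,X}\models\Lambda\cup\Delta$. This set contains $Q_1,\dots,Q_i$. If it misses one of $\pi(1),\dots,\pi(i)$, then $\tuple{Y,X}\models\Delta_\pi$. If it misses $\rho(i)$, then $\tuple{Y,X}\models\Delta_\rho$. Otherwise it contains every $Q_j$, and again $\tuple{Y,X}\models\Delta_\pi$. Each case contradicts the stability of $X$ for $\Lambda\cup\Delta_\pi$ or for $\Lambda\cup\Delta_\rho$.

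The $(n!)^k$ sets $X_\pi$ are thus distinct, and they differ only on atoms of $\Lambda$. So $\Lambda$ has at least $k\log(n!)$ atoms, and $n!\geq n^{n/2}$ gives the stated bound.
\end{proof}

\end{document}
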